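\documentclass[a4paper,12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bd}{\beta^{\dag}}
\newcommand{\Ad}{A^{\dag}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\hz}{\widehat{z}}
\newcommand{\hs}{\widehat{s}}
\newcommand{\sgn}{\mathrm{sgn}}

\begin{document}

\title{SNAP on fixed designs: a sharp threshold for global convergence and optimal bounds on the number of Newton steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The semismooth Newton algorithm for pathwise optimization (SNAP) of Huang, Jiao, Lu, Shi and Yang solves the LASSO in one step once it is close enough to the solution. We determine how many steps it needs from the warm start that it actually produces, when the design is a fixed matrix with $p$ columns. SNAP converges if the restricted isometry constant, at an order proportional to the sparsity, is below $1/2$. Above $1/2$ it can cycle for every grid ratio. With Gaussian noise and a penalty of the order of the universal threshold, the worst-case number of steps to the exact solution has order $\log p$ under restricted isometry, $\sqrt{\log p}$ under cumulative coherence, and $\log\log p$ under mutual coherence. All three orders are attained. The second comes from a superlinear rate that is free of the dimension: a given sign is still wrong after $k$ steps with probability $e^{-\Omega(k^2)}$. Coordinatewise first order methods need at least order $\log p$ and $\log p/\log\log p$ iterations in the last two cases. We also show that one Newton step per knot gives the optimal order of estimation error under restricted isometry.
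\end{abstract}

\noindent\textbf{2020 MR Subject Classification} 62J07, 49M15, 90C20, 68Q25

\section{Introduction}

In this paper, we determine the global iteration complexity of the semismooth Newton algorithm for pathwise optimization (SNAP) of Huang et al.\ (2018b). The data follow the linear model
\begin{equation}
y=X\bd+\eta,
\end{equation}
where $X\in\R^{n\times p}$ is a fixed matrix whose columns have length $\sqrt n$, the vector $\bd$ has $T\ge1$ nonzero entries, and $\eta$ is noise. The task is to compute the LASSO (Tibshirani, 1996), that is, a minimizer $\hb$ of
\begin{equation}\label{lasso}
\frac1{2n}\|X\beta-y\|_2^2+\lambda\|\beta\|_1 .
\end{equation}

SNAP lowers the penalty along a geometric grid. At each knot it guesses the signs of the solution from the current primal and dual variables, solves a linear system on the guessed support, and repeats. Huang et al.\ (2018b) asked whether such a second order method can converge faster than first order methods. They proved that one step suffices from a sufficiently good start. They also observed that one or two steps per knot are usually enough, apparently regardless of the dimension and of the correlation among predictors.

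The one-step theorem does not explain this observation. Its radius is the smallest distance from a coordinate of the solution to a kink of the soft-threshold function. A start within that radius already has the correct signs, and finding them is the main task. We therefore study the number $K^*$ of steps that SNAP takes at a knot, from its own warm start, until it reaches the exact solution.

\subsection{Contributions}

We first locate the threshold for convergence. If the restricted isometry constant of a suitable order $O(T)$ is below $1/2$, then $K^*=O(T)$ for every signal and every noise vector dominated by the penalty, even if only one step was taken at each earlier knot (Theorem \ref{global}). For any constant above $1/2$ and any grid ratio, $K^*$ can be infinite (Theorem \ref{cycle}).

Our main result is that Gaussian noise shortens the iteration, by an amount that depends on the design. Let $\lambda$ be a sufficiently large fixed multiple of $\sigma\sqrt{\log p/n}$. The table gives the order of $K^*$ for the worst design in each class and the worst $\bd$. In the last column the bounds hold with probability tending to one.

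\begin{center}
\begin{tabular}{lcc}
\hline
Design & Worst response & Gaussian noise\\
\hline
Restricted isometry & $\Theta(T)$ & $\Theta(\log p)$\\
Cumulative coherence & $\Theta(T)$ & $\Theta(\sqrt{\log p})$\\
Mutual coherence & $\Theta(T)$ & $\Theta(\log\log p)$\\
\hline
\end{tabular}
\end{center}

\noindent The upper bounds are in Section 3 and the lower bounds in Theorem \ref{lower}. No lower bound on the nonzero coefficients is assumed, and no condition on the distance to the kinks. The middle row rests on Theorem \ref{rate}, which gives the rate $e^{-k^2/8}$ in every dimension.

Theorem \ref{first} compares these counts with first order methods. Under the mutual coherence condition of Huang et al.\ (2018b), SNAP needs $O(\log\log p)$ steps on problems where every coordinatewise first order method needs $\Omega(\log p/\log\log p)$ iterations just to find the signs. Finally, Section 4 gives error bounds and sign consistency for SNAP under restricted isometry. This condition can hold with $n\asymp T\log(ep/T)$, whereas the mutual coherence condition forces $n\gtrsim T^2$ when $p\ge2n$.

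\subsection{Related work}

The Newton step in SNAP is a primal-dual active set step (Hinterm\"uller et al., 2002), applied to $\ell_1$ penalties by Griesse and Lorenz (2008). The closest global results are those of Fan et al.\ (2014) and Huang et al.\ (2018b). The former treat noiseless data with restricted isometry constant $\delta_{T+1}\le1/(4\sqrt T+1)$. The latter assume mutual coherence at most $1/(4T)$, large nonzero coefficients and a shifted penalty. Both allow $T$ steps per knot, and both prove recovery of the support of $\bd$. Neither bounds the time needed to solve \eqref{lasso} with noisy data.

For nonnegatively constrained quadratic programs, Barrios et al.\ (2016) proved global linear convergence when the whole Hessian is within $1/2$ of the identity. Our proof of Theorem \ref{global} uses this contraction, restricted to sparse vectors. Examples of cycling from special starting points appear in Ben Gharbia and Gilbert (2012) and Curtis et al.\ (2015). The passage from a contraction to a bound that does not depend on the data follows the idea of Ye (2011) for policy iteration.

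Li et al.\ (2018), Alphonse et al.\ (2025) and Nghia et al.\ (2026) modify the Newton method to make it globally convergent, and Hu et al.\ (2022) weaken the conditions for local convergence. The superlinear rates in this literature are local or asymptotic. In function spaces, rates that do not depend on the discretization are obtained from a smoothing property of the operator and a bound on the measure of the nearly degenerate set (Hinterm\"uller and Ulbrich, 2004). Our argument under mutual coherence is of that kind, with the noise supplying the second ingredient. Under cumulative coherence there is no smoothing property, and we use a leave-one-out argument instead. To our knowledge, the rate $e^{-\Theta(k^2)}$ and the table above are new. Fixing the matrix and perturbing the response is a form of smoothed analysis (Spielman and Teng, 2004).

Among first order methods, the homotopy of Xiao and Zhang (2013) converges linearly under restricted eigenvalue conditions, but does not terminate at the exact solution. Statistical guarantees like those in Section 4 are known for other thresholding algorithms (Foucart, 2011; Huang et al., 2018a; Ndaoud, 2020), and our proofs there adapt their arguments to SNAP.

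\subsection{Notation}

Let $p\ge3$, let $\Ad$ be the support of $\bd$, and put
\[
G=X'X/n,\qquad E=G-I,\qquad b=X'y/n,\qquad \xi=X'\eta/n .
\]
Thus $E$ has zero diagonal and $b=G\bd+\xi$. Index sets as subscripts select entries, $X_j$ is a column of $X$, and $\one_U$ is the indicator vector of $U$. We write $\|\cdot\|$ for the Euclidean and operator norms and $|\cdot|$ for entrywise absolute values. Inequalities between vectors are entrywise. The soft-threshold function is $S_\lambda(x)=\sgn(x)(|x|-\lambda)_+$. The letter $C$ denotes constants that depend at most on the parameters $\delta$ and $\gamma$ below.

\subsection{Organization}

Section 2 describes the algorithm and the assumptions. Section 3 contains the convergence theorems, and Section 4 the statistical bounds. Section 5 treats first order methods. Section 6 gives the examples that attain the upper bounds, and Section 7 concludes. The proofs are in the appendices.

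\section{A general description of SNAP}

\subsection{The Newton step}

For any $\beta$, the dual variable is $d=b-G\beta$, and we put $z=\beta+d=b-E\beta$. The KKT conditions say that $\hb$ minimizes \eqref{lasso} if and only if
\begin{equation}\label{kkt}
\hb=S_\lambda(\hz),\qquad \hz=b-E\hb .
\end{equation}
Given $\beta$, a level $\lambda$ and a shrinkage $\mu\in[0,\lambda]$, the Newton step forms
\[
s_j=\sgn(z_j)\,1\{|z_j|>\lambda\},\qquad A=\{j:s_j\ne0\},
\]
and returns the vector $\beta^+$ given by
\begin{equation}\label{step}
\beta^+_A=G_{AA}^{-1}(b_A-\mu s_A),\qquad \beta^+_{A^c}=0 .
\end{equation}
For $\mu=\lambda$ this is the semismooth Newton step for \eqref{kkt}. In general $\lambda-\mu$ is the shift parameter of Huang et al.\ (2018b). We also allow the endpoint $\mu=0$.

\subsection{The solution path}

Fix a target $\lambda>0$ and a ratio $\gamma\in(0,1)$ before seeing $y$. Choose $N\ge1$ such that $\lambda_0=\lambda\gamma^{-N}\ge\|b\|_\infty$, and put $\lambda_t=\lambda_0\gamma^t$.

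\medskip
\noindent\textbf{Algorithm 1 (SNAP).} Set $\beta(\lambda_0)=0$. For $t=1,\dots,N$, start from $\beta(\lambda_{t-1})$, take $K_t\ge1$ steps \eqref{step} with level $\lambda_t$ and shrinkage $\mu_t$, and call the result $\beta(\lambda_t)$.
\medskip

Except in Section 4, we take $\mu_t=\lambda_t$. The numbers $K_1,\dots,K_{N-1}$ are arbitrary and may all equal one. Let $\beta^0=\beta(\lambda_{N-1}),\beta^1,\beta^2,\dots$ be the iterates at the last knot $\lambda_N=\lambda$, with associated vectors $z^k$ and $s^k$. Let $\hs=\sgn(\hb)$, and define
\[
K^*=\inf\{k:\beta^k\text{ minimizes \eqref{lasso}}\}.
\]
If $s^{k+1}=s^k$, then $\beta^{k+1}$ satisfies \eqref{kkt}, so termination can be detected. Any knot can play the role of the last one.

\subsection{Assumptions}

We use one of the first three conditions at a time.
\begin{itemize}
\item[(A1)] \emph{Restricted isometry.} There is $\delta\in(0,1/2)$ with $q:=\delta/(1-\delta)<\gamma$ such that $\|E_{UU}\|\le\delta$ whenever $|U|\le m$, where
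\[
m=T+4F+1,\qquad F=\lfloor144\,\delta^2T/(\gamma-q)^2\rfloor .
\]
\item[(A2)] \emph{Cumulative coherence.} $\sum_{i\in\Ad}|E_{ji}|\le1/4$ for all $j\le p$, and $\gamma\ge3/5$.
\item[(A3)] \emph{Mutual coherence.} $\max_{i,j}|E_{ij}|\le1/(4T)$, and $\gamma\ge3/5$.
\item[(A4)] $\eta\sim N(0,\sigma^2I_n)$ with $\sigma>0$.
\end{itemize}
Condition (A3) is the design condition of Huang et al.\ (2018b), who take $\gamma=8/13$. It implies (A2), a condition of the type used by Tropp (2004). Unlike (A3), condition (A2) allows correlations of constant size, as in a banded Gram matrix. Under (A4) we put
\[
\tau=\sigma/\sqrt n,\qquad \lambda_u=2\tau\sqrt{\log p},\qquad \mathcal E=\{\|\xi\|_\infty\le\lambda_u\}.
\]
Then $\xi\sim N(0,\tau^2G)$, $\lambda_u\ge2\tau$ and $\PP(\mathcal E)\ge1-1/p$.

\section{Convergence analysis}

\subsection{Global convergence}

\begin{theorem}\label{global}
Suppose that (A1) holds and $\lambda\ge2\|\xi\|_\infty$. Then every step of SNAP is well defined and has at most $T+F$ active variables. The LASSO solution is unique, and
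\[
\|\beta^k-\hb\|\le\frac{6\sqrt T\lambda}{\gamma-q}\,q^k,\qquad K^*\le CT .
\]
The bound $K^*\le CT$ also holds under (A2) if $\lambda\ge8\|\xi\|_\infty$.
\end{theorem}

For each $\delta<1/2$, all ratios $\gamma$ close enough to one are covered. The constant $1/2$ cannot be raised, even if the isometry holds at every order.

\begin{theorem}\label{cycle}
Let $\delta\in(1/2,1)$, $\gamma\in(0,1)$ and $\lambda>0$. There are a design with $\|E\|\le\delta$ and a vector $\bd$ such that $K^*=\infty$ for all sufficiently small $\eta$.
\end{theorem}

\subsection{The number of steps under Gaussian noise}

\begin{theorem}\label{upper}
Suppose that (A4) holds and $\lambda\ge8\lambda_u$. Let $\alpha\in(0,1)$ and $L=\log(\lambda/\tau)$. Each of the following bounds holds with probability at least $1-\alpha-1/p$.
\begin{itemize}
\item[(i)] Under (A1), $K^*\le C\{L+\log(T/\alpha)\}$.
\item[(ii)] Under (A2), $K^*\le CL+\sqrt{8\log(5T/\alpha)}$.
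\item[(iii)] Under (A3), $K^*\le C\{L+\log(1/\alpha)+\log\log(3T)\}$.
\end{itemize}
\end{theorem}

If $\lambda\asymp\lambda_u$, then $L=O(\log\log p)$. Taking $\alpha=1/\log p$ gives the upper bounds in the last column of the table. Part (ii) follows from the next theorem, whose bound involves neither $T$ nor $p$.

\begin{theorem}\label{rate}
Suppose that (A2) and (A4) hold and $\lambda\ge8\lambda_u$. For every $j$ and every integer $k\ge CL$,
\[
\PP\big(\{s_j^k\ne\hs_j\}\cap\mathcal E\big)\le5e^{-k^2/8}.
\]
\end{theorem}

The mechanism is as follows. A Newton step creates error only through coordinates with a wrong sign. A sign is wrong at step $k$ only if a sign was wrong at step $k-1$ and the coordinate lies within about $3^{-k}\lambda$ of a kink. The noise makes the second event unlikely, and the product of these probabilities over $k$ steps is $e^{-\Omega(k^2)}$. The difficulty is that the events depend on each other, since a coordinate influences the errors that later return to it. The proof bounds this feedback.

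\subsection{Computational complexity analysis}

In the settings above, a step involves $O(T)$ active columns and costs $O(np+nT^2)$ operations. This is the cost of a gradient evaluation when $T^2\le p$. With $K_1=\dots=K_{N-1}=1$, SNAP therefore computes the exact solution of \eqref{lasso} in
\[
O\big(\{1+\log(\lambda_0/\lambda)+K^*\}(np+nT^2)\big)
\]
arithmetic operations. No tolerance enters this bound.

\section{Error bounds and finite-step sign consistency}

In this section the shrinkages $\mu_t\in[0,\lambda_t]$ are arbitrary. The first theorem covers one step per knot, which is the default in the experiments of Huang et al.\ (2018b).

\begin{theorem}\label{error}
Suppose that (A1) holds and $\lambda\ge2\|\xi\|_\infty$. For $t=1,\dots,N$, the vector $\beta(\lambda_t)$ has at most $F$ nonzero entries outside $\Ad$, and
\[
\|\beta(\lambda_t)-\bd\|\le\frac{3\gamma}{\gamma-q}\sqrt T\lambda_t .
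\]
\end{theorem}

With $\lambda=2\lambda_u$, the final error is $O(\sigma\sqrt{T\log p/n})$ on $\mathcal E$. A few unshrunk steps then give the least squares estimator $\beta^o$ on $\Ad$.

\begin{theorem}\label{oracle}
Suppose that (A1) and (A4) hold, $\lambda\ge2\lambda_u$, and $|\bd_j|\ge3\lambda/(1-q)$ for $j\in\Ad$. Let $\mu_N=0$ and $K_N\ge C\log(2T)$. With probability at least $1-2/p$,
\[
\beta(\lambda_N)=\beta^o,\qquad \sgn(\beta^o)=\sgn(\bd),\qquad \|\beta^o-\bd\|_\infty\le\sqrt2\lambda_u .
\]
\end{theorem}

\section{Connections with first order methods}

A \emph{coordinatewise first order method} computes vectors $x^0,\dots,x^k$ by rules
\[
x^i_j=f_{ij}\big(b_j,(Gx^0)_j,\dots,(Gx^{i-1})_j\big).
\]
The measurable functions $f_{ij}$ may depend on $X,\lambda,\sigma$ and even $\bd$, but not on $\eta$. This class is modeled on that of Celentano et al.\ (2020). It contains iterative thresholding and its accelerated and continuation versions, with prescribed step sizes and penalty levels. We ask only that $x^k$ be a correct guess of the signs.

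\begin{theorem}\label{first}
Suppose that (A4) holds, $\lambda\ge8\lambda_u$ and $n=p\to\infty$. In each of the following cases there are designs and vectors $\bd$ for which $\PP(x^k=\hs)\to0$, uniformly over coordinatewise first order methods:
\begin{itemize}
\item[(i)] the design satisfies (A2), and $k\le(\log p)/4$;
\item[(ii)] the design satisfies (A3), and $k\le(\log p)/(5\log\log p)$.
\end{itemize}
In these examples $\|b\|_\infty\le3\lambda$ on $\mathcal E$.
\end{theorem}

For $\lambda\asymp\lambda_u$, SNAP solves the same problems exactly in a total of $O(\sqrt{\log p})$ and $O(\log\log p)$ steps. The comparison concerns iteration counts. It does not cover line searches or other rules that pool information across coordinates.

\section{Examples attaining the bounds}

\begin{theorem}\label{lower}
Fix $\gamma\in(0,1)$ and $\delta\in(0,1/2)$. Suppose that (A4) holds, $\lambda\ge8\lambda_u/(1-\gamma)$ and $n=p\to\infty$. For each of the following statements there are designs and vectors $\bd$ for which it holds with probability tending to one:
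\begin{itemize}
\item[(i)] $\|E\|\le\delta$, and $K^*\ge\lfloor\log p/\log\lceil64/\delta^2\rceil\rfloor$;
\item[(ii)] $E$ is tridiagonal with $|E_{ij}|\le1/8$, and $K^*\ge\lfloor\frac12\sqrt{\log p}\rfloor$;
\item[(iii)] $|E_{ij}|\le1/(4p)$, and $K^*\ge\log_2\log p-C$.
\end{itemize}
For $\eta=0$, there is a tridiagonal example with $|E_{ij}|\le1/(4p)$ and $K^*\ge p\ge T$.
\end{theorem}

In (i) and (ii) the active set advances along a chain by one link per step, as it does in obstacle problems (Bokanowski et al., 2009). In (i) the links are groups of geometrically decreasing size. Each group concentrates its effect on the next, so that noise cannot break the chain. In (ii) the noise itself creates a slow chain somewhere in the design. By the union bound, (ii) also shows that the exponent $k^2$ in Theorem \ref{rate} has the best possible order.

\begin{remark}
The bounds (i) and (ii) hold for every method that starts at zero and admits a new variable only when its current dual variable satisfies $|d_j|\ge\lambda$. Indeed, in the proof, variables more than one link ahead of the support have $|d_j|=|b_j|<\lambda$, while the solution uses the whole chain. Damping, finer grids and exact solution of the restricted problems cannot lower the total number of rounds below these bounds.
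\end{remark}

\section{Concluding Remarks}

The number of Newton steps in SNAP grows slowly with the dimension, but its order depends on the correlation structure. Restricted isometry below $1/2$ gives global convergence and the usual statistical rates, with a step count no better than that of a linearly convergent method. Either coherence condition gives a superlinear rate that does not depend on the dimension.

We have not optimized the order $m$ in (A1) or the constant $1/4$ in (A2). Penalties below the universal threshold are not covered. It would be interesting to know whether a safeguarded Newton method retains the rate of Theorem \ref{rate} for banded designs with an arbitrary bounded condition number.

\appendix
\section*{Appendices}

\section{Two properties of the Newton step and the LASSO}

Let $D$ be the diagonal matrix with diagonal $\one_A$. Since $z^+=b-E\beta^+$, the step \eqref{step} satisfies
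\begin{equation}\label{implicit}
\beta^+=D(z^+-\mu s).
\end{equation}
Given a LASSO solution $\hb$, define the errors and the gaps by
\[
u=\beta-\hb,\qquad e=z-\hz=-Eu,\qquad g_j=\big||\hz_j|-\lambda\big| .
\]
Superscripts on $u$, $e$ and $r$ below refer to the iterate.

\begin{lemma}\label{identity}
Let $\mu=\lambda$, let $G_{AA}$ be invertible, and put $r=D(\hz-\lambda s)-\hb$. Then
\begin{equation}\label{err}
u^++DEu^+=r .
\end{equation}
If $s_j=\hs_j$, then $r_j=0$. If $s_j\ne\hs_j$, then $\max(g_j,|r_j|)\le|e_j|$, and $|r_j|=g_j$ unless $|r_j|\ge\lambda$.
\end{lemma}

\begin{proof}
Substitute $z^+=\hz-Eu^+$ in \eqref{implicit} to get \eqref{err}. If $s_j=\hs_j$, then $r_j=0$ by \eqref{kkt}. Otherwise one of $\pm\lambda$ lies between $z_j$ and $\hz_j$, so $g_j\le|e_j|$. There are three cases. If $s_j=0$, then $|r_j|=|\hb_j|=g_j$. If $\hs_j=0$, then $|r_j|=\lambda-s_j\hz_j\le|e_j|$, and this equals $g_j$ when it is below $\lambda$. If $s_j=-\hs_j$, then $|r_j|=2\lambda\le|e_j|$.
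\end{proof}

\begin{lemma}\label{slope}
Consider LASSO solutions for the responses $y$ and $y+tX_j$, and let $\Delta$ denote the change from the first to the second. Let $U$ contain $j$ and both supports, and suppose that $\|E_{UU}\|\le\delta<1/2$. Then $|\Delta\hz_j-t|\le q|t|$, where $q=\delta/(1-\delta)$.
\end{lemma}

\begin{proof}
By \eqref{kkt}, $\Delta\hb=Q\Delta\hz$ for a diagonal matrix $Q$ with entries in $[0,1]$ that vanish outside $U$. Put $h=\Delta\hz-t\one_{\{j\}}$. As $\Delta b=tG\one_{\{j\}}$,
\[
h=-E(\Delta\hb-t\one_{\{j\}})=-E\{Qh-(1-Q_{jj})t\one_{\{j\}}\}.
\]
Hence $\|h_U\|\le\delta(\|h_U\|+|t|)$, which gives the claim.
\end{proof}

\section{Proofs}

We begin with restricted isometry. Let $\mathcal B_\lambda$ be the set of vectors $\beta$ that have at most $F$ nonzero entries outside $\Ad$ and satisfy $\|\beta-\bd\|\le3\sqrt T\lambda/(\gamma-q)$.

\begin{lemma}\label{ball}
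Suppose that (A1) holds, and let $\lambda\ge2\|\xi\|_\infty$ be any positive level.
\begin{itemize}
\item[(a)] If $\beta\in\mathcal B_\lambda$, then at most $F$ indices $j\notin\Ad$ have $|z_j|\ge3\lambda/4$.
\item[(b)] The step \eqref{step}, with any $\mu\in[0,\lambda]$, maps $\mathcal B_\lambda$ into $\mathcal B_{\gamma\lambda}$.
\item[(c)] The LASSO solution is unique and lies in $\mathcal B_\lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $v=\beta-\bd$ and $w=Ev$, so that $z=\bd+\xi-w$.

(a) Each such index has $|w_j|\ge\lambda/4$. If there were $F+1$ of them, (A1) on a set of size at most $T+2F+1$ would give
\[
(F+1)\lambda^2/16\le\delta^2\|v\|^2\le9\delta^2T\lambda^2/(\gamma-q)^2,
\]
contrary to the definition of $F$.

(b) By (a), $|A\cup\Ad|\le T+F$, so $G_{AA}$ is invertible. By \eqref{implicit},
\begin{equation}\label{truth}
v^++DEv^+=D(\xi-\mu s)-(I-D)\bd .
\end{equation}
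We bound the right side entry by entry. For $j\in A\setminus\Ad$, we have $|\xi_j-\mu s_j|\le\lambda-s_j\xi_j<|w_j|$. For $j\in A\cap\Ad$, we have $|\xi_j-\mu s_j|\le3\lambda/2$. For $j\in\Ad\setminus A$, we have $|\bd_j|\le3\lambda/2+|w_j|$. Applying (A1) to both sides of \eqref{truth} gives
\[
(1-\delta)\|v^+\|\le\delta\|v\|+\tfrac32\sqrt T\lambda .
\]
Thus $\|v^+\|\le q\|v\|+3\sqrt T\lambda\le3\gamma\sqrt T\lambda/(\gamma-q)$.

(c) Let $P(\beta)=S_\lambda(b-E\beta)$, which is supported on $A$. The difference $|P(\beta)_j-\bd_j|$ is at most $|w_j|$ outside $\Ad$ and at most $3\lambda/2+|w_j|$ on $\Ad$. As in (b), $P$ maps the closed set $\mathcal B_\lambda$ into itself. Two points of this set and their images are supported on a common set of size at most $T+4F$. Hence $P$ is a contraction with factor $\delta$, and its fixed point $\hb$ satisfies \eqref{kkt}. All LASSO solutions have the same fitted values and so the same dual variable. They are therefore supported on $\{j:|\hz_j|\ge\lambda\}$. By (a), the columns in this set are linearly independent, which proves uniqueness.
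\end{proof}

\noindent\textbf{Proof of Theorem \ref{error}.}
Since $G_{\Ad\Ad}\bd_{\Ad}=(b-\xi)_{\Ad}$ and $\|b-\xi\|_\infty\le3\lambda_0/2$, we have $\|\bd\|\le3\sqrt T\lambda_0$. Hence $0\in\mathcal B_{\lambda_1}$. By Lemma \ref{ball}(b) and induction, every step at the knot $\lambda_t$ starts in $\mathcal B_{\lambda_t}$ and ends in $\mathcal B_{\gamma\lambda_t}$. \qed

\medskip
Under (A2) we use the \emph{reduced problem}, in which the columns outside $\Ad$ are deleted and the knots and the numbers $K_t$ are kept. For this problem $|E|$ has row sums at most $1/4$, so the eigenvalues of $G$ lie in $[3/4,5/4]$. The matrix $H=\sum_{i\ge1}|E|^i$ has row sums at most $1/3$.

\begin{lemma}\label{reduce}
Suppose that (A2) holds. For every $\eta$, the iterates of the reduced problem at the last knot satisfy
\begin{equation}\label{dom}
\|e^k\|_\infty\le\varepsilon_k:=3^{-k}\lambda/2,\qquad |e^{k+1}|\le H|r^k|,\qquad |r^k_j|\le g_j1\{g_j\le|e^k_j|\}.
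\end{equation}
If $\|\xi\|_\infty\le\lambda/8$, the full and reduced problems have the same iterates, the same active sets and the same unique solution.
\end{lemma}

\begin{proof}
By Lemma \ref{identity}, $\|u^+\|_\infty\le\frac43\|r\|_\infty\le\frac43\|e\|_\infty\le\frac13\|u\|_\infty$. By \eqref{kkt}, the solutions at two consecutive knots differ by at most $\frac43(\lambda_{t-1}-\lambda_t)$ in the maximum norm. The solution at $\lambda_0$ is zero. By induction, the initial error at $\lambda_t$ is at most
\[
\tfrac23\lambda_{t-1}+\tfrac43(\lambda_{t-1}-\lambda_t)\le2\lambda_t,
\]
because $\gamma\ge3/5$. This gives the first bound in \eqref{dom}, and the third follows from Lemma \ref{identity}. By \eqref{err}, $|u^+|\le|r|+|E||u^+|$. Iterating this inequality and using $|e^+|\le|E||u^+|$ gives the second.

Now let $\|\xi\|_\infty\le\lambda/8$. By \eqref{kkt}, the reduced solution at $\lambda_t$ is within $\frac43(\lambda_t+\|\xi\|_\infty)\le\frac32\lambda_t$ of $\bd$ in the maximum norm. Every reduced iterate at this knot is thus within $\frac72\lambda_t$ of $\bd$. For $j\notin\Ad$, (A2) gives $|z_j|\le\lambda_t/8+7\lambda_t/8=\lambda_t$, so $j$ never becomes active. In the same way $|\hz_j|\le\lambda/2$. The reduced solution therefore satisfies the full KKT conditions, strictly outside $\Ad$, and is the only solution.
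\end{proof}

\noindent\textbf{Proof of Theorem \ref{global}.}
All iterates at the last knot, and $\hb$, lie in $\mathcal B_\lambda$. Thus $\|u^0\|\le6\sqrt T\lambda/(\gamma-q)$. Lemma \ref{identity} and (A1) give
\begin{equation}\label{contract}
(1-\delta)\|u^{k+1}\|\le\|r^k\|\le\delta\|u^k\|,\qquad \|e^k\|_\infty\le\delta\|u^k\|.
\end{equation}
Hence both $\|u^k\|$ and $\|r^k\|$ contract by the factor $q$. After $C\log(2T)$ steps we have $\|r^k\|\le\lambda/4$. From then on, each nonzero $|r_j^k|$ equals a gap $g_j\le\lambda/4$. By Lemma \ref{ball}(a), there are at most $T+F$ such gaps.

List them as $a_1\ge\dots\ge a_M$, and put $\Sigma_i=\sum_{l\ge i}a_l^2$, with $\Sigma_{M+1}=0$. The number $\|r^k\|^2$ is the sum of a subset of the $a_l^2$. If it lies in $(\Sigma_{i+1},\Sigma_i]$, the subset contains an index $l\le i$, and so
\[
\|r^k\|^2\ge\max(a_i^2,\Sigma_{i+1})\ge\Sigma_i/2 .
\]
Each interval $[\Sigma_i/2,\Sigma_i]$ contains at most $C$ terms of the geometrically decreasing sequence $\|r^k\|^2$. Hence $r^k=0$ for some $k\le CT$, and then $\beta^{k+1}=\hb$.

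Under (A2), pass to the reduced problem by Lemma \ref{reduce}. There \eqref{contract} holds with $\delta=1/4$, and $|r_j^k|\in\{0,g_j\}$ for all $k$. The same count applies to its $T$ gaps. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{cycle}.}
By scaling, take $\lambda=1$. Fix $a\in(1/2,\delta)$ and $0<h<1/\gamma-1$. Let $n=p=M+2$ and $\rho=(1+h)/(Mh)$. Put $G_{12}=-a$ and $G_{1j}=G_{2j}=\rho$ for $j\ge3$, and let the other entries above the diagonal vanish. For large $M$ we have
\[
\|E\|\le a+\rho\sqrt{2M}\le\delta,\qquad a_0:=1-a-2M\rho^2\in\big((1-a)/2,\,1/2\big).
\]
Take $X=\sqrt nG^{1/2}$ and choose $\bd$ so that $G\bd=(1+h)\one$. For $\eta=0$, the iterates are zero at all earlier knots, and $s^0=\one$.

A step with signs $(\epsilon,\epsilon,1,\dots,1)$, where $\epsilon=\pm1$, gives $\beta^+=(x,x,w,\dots,w)$ with
\[
(1-a)x+M\rho w=1+h-\epsilon,\qquad w+2\rho x=h .
\]
Thus $x=-\epsilon/a_0$, and $w>0$ for large $M$. Since $z_1^+=z_2^+=\epsilon(1-1/a_0)$ and $1/a_0>2$, the next signs are $(-\epsilon,-\epsilon,1,\dots,1)$. The iteration alternates forever between two points, so neither is the solution. All the inequalities used are strict and persist for small $\eta$. \qed

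\medskip
\noindent\textbf{Proof of Theorem \ref{rate}.}
By Lemma \ref{reduce}, it suffices to bound $\PP(s_j^k\ne\hs_j)$ in the reduced problem. We work there, without conditioning on $\mathcal E$.

\emph{Step 1: the conditional law of a gap.} The map $\Psi(z)=z+ES_\lambda(z)$ is a Lipschitz perturbation of the identity with constant $1/4$. It is therefore a piecewise affine bijection of $\R^T$, and $\hz=\Psi^{-1}(b)$. By a change of variables, as in Zhou (2014), $\hz$ has a density
\[
f(z)\propto|\det\nabla\Psi(z)|\exp\{-\xi(z)'G^{-1}\xi(z)/(2\tau^2)\},\qquad \xi(z)=\Psi(z)-G\bd .
\]
For $R\ge1$, let $\Gamma_j$ be the event that $|\xi_j|$ and $|(G^{-1}\xi)_j|$ are both at most $R\tau$. These Gaussian variables have variance at most $4\tau^2/3$, so $\PP(\Gamma_j^c)\le2e^{-3R^2/8}$.

Move $z_j$ by $t$ without crossing $\pm\lambda$. The determinant is unchanged, and $\xi(z)$ moves by $t\one_{\{j\}}$ or by $tG\one_{\{j\}}$. If $z$ is in $\Gamma_j$ and $|t|\le\tau/R$, the exponent changes by at most $1+\frac23<\log6$. As $\lambda\ge\tau$, there is room for such moves in at least one direction. Integrating over $t$ shows that
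\[
f(z)\le\frac{6R}{\tau}f_{-j}(z_{-j})\quad\text{almost everywhere on }\Gamma_j,
\]
where $f_{-j}$ is the density of the other coordinates. The values of $z_j$ with gap at most $V$ form a set of length at most $4V$. Hence, for every nonnegative function $V$ of $\hz_{-j}$,
\begin{equation}\label{anti}
\PP(g_j\le V)\le\frac{24R}{\tau}\,\EE V+2e^{-3R^2/8}.
\end{equation}

\emph{Step 2: a Lipschitz majorant.} For $g,w\ge0$, put
\[
\psi(g,w)=\min\{g,(2w-g)_+\}.
\]
This function is nondecreasing and $2$-Lipschitz in $w$, and
\begin{equation}\label{psi}
g1\{g\le w\}\le\psi(g,w)\le\min(g,w)\,1\{g\le2w\}.
\end{equation}
Define $W^0=\varepsilon_0\one$ and $W^{i+1}=H\psi(g,W^i)$, with $\psi$ applied entrywise. By \eqref{dom}, \eqref{psi} and induction, $|e^i|\le W^i\le\varepsilon_i\one$. Put
\[
\pi_i=\max_j\PP(g_j\le2W^i_j).
\]
Lemma \ref{identity} gives $\PP(s^i_j\ne\hs_j)\le\pi_i$. For $i\ge1$, \eqref{psi} and the row sums of $H$ give
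\begin{equation}\label{mean}
\EE W^i_j\le\tfrac13\varepsilon_{i-1}\pi_{i-1}=\varepsilon_i\pi_{i-1}.
\end{equation}

\emph{Step 3: leaving out one coordinate.} Fix $j$. Define $V^i$ by the same recursion and initial value as $W^i$, but with the $j$th entry of $\psi$ replaced by zero. Then $V^i$ is a function of $\hz_{-j}$. We claim that
\begin{equation}\label{cavity}
0\le W^i-V^i\le(g_j/3)\one .
\end{equation}
This is clear for $i=0$. If it holds for $i$, the two vectors to which $H$ is applied differ by a number in $[0,g_j]$ at entry $j$, and by a number in $[0,2g_j/3]$ at every other entry. The row sums of $H$ then give \eqref{cavity} for $i+1$.

By \eqref{cavity}, $g_j\le2W_j^i$ implies $g_j\le6V_j^i$, and $V^i_j\le W^i_j$. Combining this with \eqref{anti} and \eqref{mean},
\[
\pi_i\le72R\,(\lambda/\tau)\,3^{-i}\,\pi_{i-1}+2e^{-3R^2/8}.
\]
Take $R=k$. For $k\ge CL$ with $C$ large, the coefficient of $\pi_{i-1}$ is at most $3^{-k/4}\le1/2$ whenever $k/2\le i\le k$. There are at least $k/2$ such integers $i$. Therefore
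\[
\pi_k\le3^{-k^2/8}+4e^{-3k^2/8}\le5e^{-k^2/8}. \tag*{\qed}
\]

\noindent\textbf{Proof of Theorem \ref{upper}.}
Recall that $s^k=\hs$ implies $K^*\le k+1$. For a given $j$, write $\eta=tX_j+\eta^\perp$ with $\eta^\perp$ orthogonal to $X_j$. Then $t=\xi_j\sim N(0,\tau^2)$ is independent of $\eta^\perp$.

(i) We bound the smallest gap. Put $\theta=\tau^2/(2\lambda)\le\lambda/500$ and $\varepsilon=\alpha(1-q)\theta/(2m)$. Fix $j$, a kink $a\in\{-\lambda,\lambda\}$ and $\eta^\perp$. Let $B$ be the set of $t$ for which $\mathcal E$ holds and $|\hz_j-a|\le\varepsilon$. By Lemmas \ref{slope} and \ref{ball}(c), its diameter is at most $2\varepsilon/(1-q)\le\theta$.

Suppose that $t_0\in B$, and let $J=[t_0-\theta,t_0+\theta]\supset B$. Since $|G_{ij}|\le1$, we have $\|\xi\|_\infty\le\lambda/2$ throughout $J$. Lemma \ref{slope} gives $|\hz_j-a|\le\varepsilon+2\theta\le\lambda/4$ there. The density of $t$ varies on $J$ by a factor of at most $e^{\theta\lambda/\tau^2}<2$. Hence $\PP(t\in B)\le(\alpha/m)\PP(t\in J)$. Integrating over $\eta^\perp$,
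\[
\PP(\mathcal E,\ |\hz_j-a|\le\varepsilon)\le\frac\alpha m\,\PP(\|\xi\|_\infty\le\lambda/2,\ |\hz_j-a|\le\lambda/4).
\]
By Lemma \ref{ball}, at most $m$ of the events on the right occur together. Summing over $j$ and $a$ gives $\PP(\mathcal E,\ \min_jg_j\le\varepsilon)\le\alpha$. On $\mathcal E$, \eqref{contract} gives $\|e^k\|_\infty\le\varepsilon$ for some $k\le C\{L+\log(T/\alpha)\}$. If all gaps exceed $\varepsilon$, then $s^k=\hs$ by Lemma \ref{identity}.

(ii) On $\mathcal E$, no sign outside $\Ad$ is wrong, by Lemma \ref{reduce}. Apply Theorem \ref{rate} and the union bound over $\Ad$.

(iii) We work in the reduced problem. Lemma \ref{slope} applies to it for all $t$, with $q=1/3$. The values of $t$ for which $g_j\le x$ thus have total length at most $6x$, and $\PP(g_j\le x)\le3x/\tau$. It follows that
\[
\EE(\tau/g_j)^{1/2}\le\int_0^\infty\min(1,3/x^2)\,dx<4 .
\]
By Markov's inequality, $\sum_j(\tau/g_j)^{1/2}\le4T/\alpha$ with probability at least $1-\alpha$. On this event, put $x_k=16\|e^k\|_\infty/(\alpha^2\tau)$. Then
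\[
\#\{j:g_j\le\|e^k\|_\infty\}\le\sum_j(\|e^k\|_\infty/g_j)^{1/2}\le T\sqrt{x_k}.
\]
Under (A3), the entries of $H$ are at most $\sum_{i\ge1}4^{1-i}/(4T)=1/(3T)$. Hence \eqref{dom} gives $x_{k+1}\le x_k^{3/2}$. The first bound in \eqref{dom} gives $x_k\le1/2$ after $C\{L+\log(1/\alpha)\}$ steps. After $C\log\log(3T)$ more steps, $T\sqrt{x_k}<1$, and no sign is wrong. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{oracle}.}
Let $d^o=b-G\beta^o$, which vanishes on $\Ad$. Its other entries are centered Gaussian with variance at most $\tau^2$. The entries of $\beta^o-\bd$ on $\Ad$ are centered Gaussian with variance at most $2\tau^2$. With probability at least $1-2/p$, the event $\mathcal E$ holds together with $\|d^o\|_\infty\le\lambda_u$ and $\|\beta^o-\bd\|_\infty\le\sqrt2\lambda_u$. Then $\beta^o$ has the correct signs, and $|\beta_j^o|\ge2\lambda/(1-q)$ on $\Ad$.

In this proof put $u=\beta-\beta^o$ and $e=-Eu=z-(\beta^o+d^o)$. For $\mu=0$, \eqref{implicit} gives $u^++DEu^+=r$. Here $r_j=d^o_j$ on $A\setminus\Ad$, $r_j=-\beta^o_j$ on $\Ad\setminus A$, and $r_j=0$ elsewhere. On the first set, $|e_j|>\lambda/2\ge|r_j|$. On the second, $|e_j|\ge|r_j|-\lambda\ge(1+q)|r_j|/2\ge\lambda$. Since the iterates lie in $\mathcal B_\lambda$, (A1) gives
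\[
\|u^+\|\le\frac{2q}{1+q}\|u\|,\qquad \|u^0\|\le C\sqrt T\lambda .
\]
After $C\log(2T)$ steps, $\|e\|_\infty\le\delta\|u\|\le\lambda/2$. Both sets are then empty, and all later iterates equal $\beta^o$. \qed

\medskip
In the remaining proofs $G$ has nonpositive entries off the diagonal, $\|E\|<1$, and $X=\sqrt nG^{1/2}$. Thus $G_{AA}^{-1}=\sum_{i\ge0}(-E_{AA})^i$ has nonnegative entries. We write $c=b-\lambda\one$. Its mean $\bar c$ can be chosen freely, by taking $\bd=G^{-1}(\lambda\one+\bar c)$.

A \emph{chain} is a sequence of disjoint groups of indices $B_1,B_2,\dots$ such that, for $j\in B_i$, the entry $E_{jl}$ vanishes unless $l\in B_{i-1}\cup B_{i+1}$. Indices not assigned to a chain have zero rows in $E$ and $\bar c_j=0$. The problem decouples over different chains, and their noise vectors are independent.

\medskip
\noindent\textbf{Proof of Theorem \ref{first}.}
We may take $k$ to be the largest integer allowed. Use chains of $k+2$ groups of size $\ell$, with entries $-\nu$ between adjacent groups. In (i), take $\ell=1$, $\nu=1/8$ and $\lfloor p/(k+2)\rfloor$ chains. In (ii), take $\ell=\lfloor p/(k+2)\rfloor$, $\nu=1/(4p)$ and one chain. In both cases $\ell\nu\le1/8$. By induction on the iteration, $x^k_{B_1}$ depends only on the entries of $b$ in $B_1,\dots,B_{k+1}$.

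Within a chain let $U=B_2\cup\dots\cup B_{k+2}$, and take $\bar c=\lambda G\one_U$. Then $\|b\|_\infty\le3\lambda$ on $\mathcal E$. Without noise, $\hz=\lambda\one+\lambda\one_U$. By \eqref{kkt}, the noise moves $\hz$ by at most $\frac43\|\xi\|_\infty$ in the maximum norm. On $\mathcal E$, therefore, no sign is negative and all signs on $U$ are positive. Eliminating $\hb_U$ from the KKT equations gives $\hz_j-\lambda=\xi_j+\theta$ for $j\in B_1$, where
\begin{equation}\label{theta}
\theta=\zeta+\omega\sum_{j\in B_1}(\xi_j+\theta)_+,\qquad
\zeta=\nu\one_{B_2}'G_{UU}^{-1}\xi_U,\qquad
\omega=\nu^2\one_{B_2}'G_{UU}^{-1}\one_{B_2}.
\end{equation}
Here $0\le\omega\le1/(48\ell)$ and $\zeta\sim N(0,\omega\tau^2)$. By the power series for $G_{UU}^{-1}$, each $\xi_l$ with $l\in B_{k+2}$ has coefficient at least $\nu(\ell\nu)^k$ in $\zeta$. Given the first $k+1$ groups, the covariance matrix of $\xi_{B_{k+2}}$ is at least $\frac34\tau^2I$. Thus $\zeta$ is conditionally Gaussian, with standard deviation
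\[
\varsigma\ge\tfrac12\tau\ell^{-1/2}(\ell\nu)^{k+1}.
\]

(i) Write $B_1=\{j\}$ and $Z=\xi_j+\zeta$. By \eqref{theta}, $\hs_j=1\{Z>0\}$ on $\mathcal E$. The variable $Z$ is centered Gaussian with variance $(1-\omega)\tau^2$. Its conditional mean lies in $[-\varsigma,\varsigma]$ with probability at least $\varsigma/(C\tau)$. When it does, any guess of $1\{Z>0\}$ is wrong with conditional probability at least $1/7$. So each chain gives an error with probability at least $8^{-k}/C\ge p^{-3/5}/C$, independently of the others. Some chain gives an error with probability tending to one.

(ii) The variables $\xi_j$, $j\in B_1$, are independent $N(0,\tau^2)$, and $\ell\ge p/\log p$ for large $p$. With probability tending to one, $|\theta|\le\tau$ by \eqref{theta}, and every open subinterval of $[-\tau,\tau]$ of length $\tau p^{-3/4}$ contains some $-\xi_j$. Condition on the first $k+1$ groups. Since $\hs_j=1\{\theta>-\xi_j\}$, a correct guess then confines $\theta\in[-\tau,\tau]$ to a fixed interval of length at most $\tau p^{-3/4}$. By \eqref{theta}, $\zeta$ is a $1$-Lipschitz function of $\theta$, so it is confined to an interval of that length too. This has conditional probability at most
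\[
\tau p^{-3/4}/\varsigma\le2p^{-1/4}\{8(k+2)\}^{k+1}\le p^{-1/20+o(1)} . \tag*{\qed}
\]

In the examples for Theorem \ref{lower} we have $\|c\|_\infty\le(1-\gamma)\lambda$ on $\mathcal E$. Then $0<b_j\le\lambda/\gamma$, so the iterates vanish at all earlier knots and $z^0=b$.

\begin{lemma}\label{chain}
Let $\|c\|_\infty\le(1-\gamma)\lambda$. Let $B_1,\dots,B_k$ be a chain with $c>0$ on $B_1$ and $c<0$ on its other groups. Suppose that a positive vector $a$ satisfies
\[
a_j\le c_j+\sum_{l\in B_{i-1}}|E_{jl}|a_l\qquad(j\in B_i,\ 1\le i\le k),
\]
where $B_0=\emptyset$. Then $\hb$ is positive on the whole chain, and $K^*\ge k$.
\end{lemma}

\begin{proof}
We show that, within the chain, step $i\le k$ uses $A=B_1\cup\dots\cup B_i$ with positive signs. This holds for $i=1$. If it holds for $i$, the hypothesis gives $G_{AA}a_A\le c_A$, and so $\beta^i_A=G_{AA}^{-1}c_A\ge a_A$. Therefore $z^i_j-\lambda\ge a_j>0$ on $A\cup B_{i+1}$, while $z^i_j=b_j\in(0,\lambda)$ on the later groups. This completes the induction. The signs repeat after step $k$, so $\beta^k=\hb$ on the chain. All earlier iterates vanish on $B_k$.
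\end{proof}

\noindent\textbf{Proof of Theorem \ref{lower}.}
(i) Let $M=\lceil64/\delta^2\rceil$ and $k=\lfloor\log p/\log M\rfloor$. Take one chain with $|B_i|=M^{k-i}$, which uses at most $p$ indices. Between $B_i$ and $B_{i+1}$ put the entries $-\delta/(2\sqrt{|B_i||B_{i+1}|})$. On vectors that are constant on groups, $E$ acts as $-\delta/2$ times the adjacency matrix of a path. It vanishes on the orthogonal complement, so $\|E\|\le\delta$. For $j\in B_i$ with $i\ge2$,
\[
\sum_{l\in B_{i-1}}|E_{jl}|=\delta\sqrt M/2\ge4 .
\]
Take $\bar c=2\lambda_u$ on $B_1$ and $\bar c=-2\lambda_u$ on the other groups. On $\mathcal E$, Lemma \ref{chain} applies with $a=\lambda_u\one$.

(ii) Let $k=\lfloor\frac12\sqrt{\log p}\rfloor$ and $\bar c=0$. Take $\lfloor p/k\rfloor$ chains of $k$ single indices, with entries $-1/8$. Number one chain $1,\dots,k$, and put $a_i=16^{1-i}\tau$. On $\mathcal E$, Lemma \ref{chain} applies to it if
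\[
\tau\le c_1\le2\tau,\qquad -a_i<c_i<0\quad(2\le i\le k).
\]
This box has volume $\tau^k4^{-k(k-1)}$. On it $\sum_{i\le k}c_i^2\le5\tau^2$, so the Gaussian density is at least $(2\pi\tau^2)^{-k/2}e^{-4}$. Its probability is at least $e^{-4}4^{-k^2}\ge e^{-4}p^{-1/2}$. By independence, some chain falls in its box with probability tending to one.

(iii) Let all entries of $G$ off the diagonal equal $-\nu$, where $\nu=1/(4p)$, and let $\bar c=0$. Put $\nu_1=\nu/(1+\nu)$ and $\theta_k=\nu\sum_j\beta_j^k$. After a step with active set $A$ and positive signs, $z_j^k-\lambda$ equals $(c_j+\theta_k)/(1+\nu)$ on $A$ and $c_j+\theta_k$ outside $A$. So, on $\mathcal E$ and as long as $\theta_k\ge0$, the next signs are positive on $A_k=\{j:c_j>-\theta_k\}$ and zero elsewhere. Moreover,
\[
\theta_0=0,\qquad \theta_{k+1}=\nu_1\sum_{j\in A_k}(c_j+\theta_{k+1}).
\]
The LASSO solution corresponds to the root $\widehat\theta\ge0$ of $\theta=\nu_1\sum_j(c_j+\theta)_+$. Put $\Delta_k=\widehat\theta-\theta_k$. If $0\le\theta_k\le\widehat\theta$, subtraction gives
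\begin{equation}\label{scalar}
(1-\nu_1|A_k|)\Delta_{k+1}=\nu_1\sum_{j:\,-\widehat\theta<c_j\le-\theta_k}(c_j+\widehat\theta).
\end{equation}
Hence $0\le\Delta_{k+1}\le\Delta_k$, and the description holds for all $k$.

We can write $c=\tau\sqrt{1+\nu}\,(\zeta-\rho\bar\zeta\one)$, where $\zeta$ is a standard Gaussian vector, $\bar\zeta$ is its average, and $\rho\in[0,1]$. By the Dvoretzky--Kiefer--Wolfowitz inequality and the law of large numbers, two facts hold with probability tending to one. The empirical distribution function of the $c_j/\tau$ is uniformly within $p^{-1/3}$ of the standard normal one. The average of the $(c_j)_+$ lies in $[\tau/3,\tau]$. Since $1/5\le p\nu_1\le1/4$, the second fact gives $\tau/15\le\widehat\theta\le\tau$.

Put $x_k=\Delta_k/(100\tau)$, and suppose that $x_k\ge p^{-1/3}$. The normal density exceeds $0.24$ on $[-1,0]$. By the first fact, at least $p\Delta_k/(10\tau)$ of the $c_j$ lie in $(-\theta_k-\Delta_k/2,-\theta_k]$. Each of them contributes at least $\Delta_k/2$ to the sum in \eqref{scalar}. Thus $x_{k+1}\ge x_k^2$. As $x_0\ge1/1500$, we get $x_k\ge1500^{-2^k}>0$ for all $k\le\log_2\log p-C$. For these $k$, $\beta^k\ne\hb$.

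For the noiseless statement, take one chain of $p$ single indices with entries $-\nu=-1/(4p)$. Put $a_i=(1-\gamma)\lambda(\nu/2)^{i-1}$, $c_1=a_1$, and $c_i=-a_i$ for $i\ge2$. Lemma \ref{chain} gives $K^*\ge p$. \qed

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Alphonse, A., Dvurechensky, P., Papadopoulos, I. P. A., and Sirotenko, C. (2025). LeAP-SSN: A semismooth Newton method with global convergence rates. arXiv:2508.16468.

Barrios, J. G., Bello Cruz, J. Y., Ferreira, O. P., and N\'emeth, S. Z. (2016). A semi-smooth Newton method for a special piecewise linear system with application to positively constrained convex quadratic programming. \emph{J. Comput. Appl. Math.}, 301:91--100.

Ben Gharbia, I. and Gilbert, J. C. (2012). Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix. \emph{Math. Program.}, 134:349--364.

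Bokanowski, O., Maroso, S., and Zidani, H. (2009). Some convergence results for Howard's algorithm. \emph{SIAM J. Numer. Anal.}, 47:3001--3026.

Celentano, M., Montanari, A., and Wu, Y. (2020). The estimation error of general first order methods. In \emph{Conference on Learning Theory}.

Curtis, F. E., Han, Z., and Robinson, D. P. (2015). A globally convergent primal-dual active-set framework for large-scale convex quadratic optimization. \emph{Comput. Optim. Appl.}, 60:311--341.

Fan, Q., Jiao, Y., and Lu, X. (2014). A primal dual active set algorithm with continuation for compressed sensing. \emph{IEEE Trans. Signal Process.}, 62:6276--6285.

Foucart, S. (2011). Hard thresholding pursuit: an algorithm for compressive sensing. \emph{SIAM J. Numer. Anal.}, 49:2543--2563.

Griesse, R. and Lorenz, D. A. (2008). A semismooth Newton method for Tikhonov functionals with sparsity constraints. \emph{Inverse Problems}, 24:035007.

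Hinterm\"uller, M., Ito, K., and Kunisch, K. (2002). The primal-dual active set strategy as a semismooth Newton method. \emph{SIAM J. Optim.}, 13:865--888.

Hinterm\"uller, M. and Ulbrich, M. (2004). A mesh-independence result for semismooth Newton methods. \emph{Math. Program.}, 101:151--184.

Hu, J., Tian, T., Pan, S., and Wen, Z. (2022). On the local convergence of the semismooth Newton method for composite optimization. arXiv:2211.01127.

Huang, J., Jiao, Y., Liu, Y., and Lu, X. (2018a). A constructive approach to $L_0$ penalized regression. \emph{J. Mach. Learn. Res.}, 19(10):1--37.

Huang, J., Jiao, Y., Lu, X., Shi, Y., and Yang, Q. (2018b). SNAP: A semismooth Newton algorithm for pathwise optimization with optimal local convergence rate and oracle properties. arXiv:1810.03814.

Li, X., Sun, D., and Toh, K.-C. (2018). A highly efficient semismooth Newton augmented Lagrangian method for solving Lasso problems. \emph{SIAM J. Optim.}, 28:433--458.

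Ndaoud, M. (2020). Scaled minimax optimality in high-dimensional linear regression: a non-convex algorithmic regularization approach. arXiv:2008.12236.

Nghia, T. T. A., Vo, N. V., and Vu, K. V. H. (2026). A globally convergent Newton method with effective sets for convex composite optimization. arXiv:2610.31992.

Spielman, D. A. and Teng, S.-H. (2004). Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{J. ACM}, 51:385--463.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. \emph{J. R. Stat. Soc. Ser. B}, 58:267--288.

Tropp, J. A. (2004). Greed is good: algorithmic results for sparse approximation. \emph{IEEE Trans. Inform. Theory}, 50:2231--2242.

Xiao, L. and Zhang, T. (2013). A proximal-gradient homotopy method for the sparse least-squares problem. \emph{SIAM J. Optim.}, 23:1062--1091.

Ye, Y. (2011). The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. \emph{Math. Oper. Res.}, 36:593--603.

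Zhou, Q. (2014). Monte Carlo simulation for Lasso-type problems by estimator augmentation. \emph{J. Amer. Statist. Assoc.}, 109:1495--1516.
\endgroup

\end{document}
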